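# Distributed Spectrum Access from Acknowledgements Alone: Matching Every Uniformly Good Centralized Policy up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $U$ anonymous secondary users who share $C>U$ channels. Channel states are IID in time, with unknown, distinct availabilities in $(0,1)$. The users know $U$ and share a slot counter and a channel numbering. Each observes only whether its own transmission succeeded. We convert every uniformly good centralized policy into a distributed policy whose sum regret is larger by at most a constant, at all horizons simultaneously. The constant depends on the availabilities and on the centralized policy. Collisions stop after a time of finite mean. In particular, the optimal centralized coefficient of $\log n$ is attained with no sensing. If the users can also sense the channel they select, they need not know $U$.

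## 1. Introduction

### Cognitive radio network

Secondary users may transmit on a channel only while its primary user is silent. They do not know how often each channel is free, they can try only one channel per slot, and they destroy each other's packets when they choose alike. Regret measures the throughput they lose against a coordinated system that knows the channel statistics.

### Distributed learning and access

Anandkumar, Michael and Tang [1] proved that their distributed policy $\rho^{\mathrm{RAND}}$ has regret $O(\log n)$ over $n$ slots. Their users know $U$, sense the selected channel and receive feedback on their transmissions.

A central controller also suffers logarithmic regret. The cost of decentralization is therefore the *difference* between the two regrets. We show that this difference can be kept bounded against every uniformly good controller, with less feedback than in [1].

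### Summary of results

Throughout, the availabilities are distinct and lie in $(0,1)$, and the users share a slot counter and a channel numbering.

- **Bounded cost (Theorem 1).** Let $\pi$ be any uniformly good centralized policy. Users who know $U$ and see only their own successes can achieve
$$R(n;\boldsymbol\mu,\rho)\le R(n;\boldsymbol\mu,\pi)+K(\boldsymbol\mu)\qquad\text{for all }n\text{ and }\boldsymbol\mu,$$
where $K(\boldsymbol\mu)$ also depends on $\pi$. The comparison holds path by path, and the last collision occurs at a time of finite mean.
- **A shorter horizon for the controller.** The bound survives, with another constant, if $\pi$ is charged for only $f(n)=n^{1-o(1)}$ slots. This range of $f$ is best possible (Theorem 3).
- **Exact leading term (Corollary 1).** The same users attain the centralized lower bound of [3].
- **Unknown $U$ (Theorem 2).** With the feedback of [1], the guarantee holds without knowledge of $U$.

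### Related work

**Multi-armed bandits.** Lai and Robbins [2] found the optimal coefficient of $\log n$ for one user. Anantharam, Varaiya and Walrand [3] found it for centralized multiple plays, where Thompson sampling also attains it [4]. Lower-order terms for one user are studied in [5, 6]. Our estimates use the change of measure of [2], which was applied to tails of the regret in [7].

**Cognitive medium access and learning.** Logarithmic regret for distributed users was obtained in [1, 8] and developed in [9, 10]. Boursier and Perchet [11] showed that deliberate collisions can carry messages.

The closest result is the DPE policy of Wang, Proutiere, Ariu, Jedra and Russo [12]. It attains the centralized coefficient with finite expected communication. It requires collisions to be observed, and its guarantee concerns that one policy and leaves an $o(\log n)$ remainder.

When users see only their own successes, logarithmic bounds appear in [11, 13, 14, 15], and synchronization of two users is refined in [16]. The bound of Huang, Combes and Trinh [15] needs no knowledge of $U$. It is a constant multiple of
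$$\Big(\sum_{k>U}\frac1{\mu(U^*)-\mu(k^*)}+C^2U+CU^2\log^2\frac1{\mu(U^*)-\mu((U+1)^*)}\Big)\log n ,$$
where $\mu(k^*)$ is the $k$-th largest availability. They leave open whether the centralized bound is attainable without collision sensing. Corollary 1 answers this for known $U$, and Theorem 1 reduces the whole cost of decentralization to a constant. Adversarial channels, which we do not treat, are studied in [17, 18].

**Ideas we borrow.** A single exploring leader, rotation over the best channels, and signalling only when the best set changes all come from [12]. Seating is the musical chairs routine of [9]. The use of a success as proof that no other user is present appears in [13, 15]. A coordinator that runs a centralized algorithm appears in [17]. Our two-stage alarm is in the spirit of graded broadcast [19].

To our knowledge, two ingredients are new. One is a signalling scheme that recovers from errors and eventually costs nothing, although collisions are never observed. The other is a test that extracts a sufficiently reliable recommendation from an arbitrary uniformly good policy.

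### Outline

Section 2 gives the model. Section 3 presents the policy, its analysis and the lower bound. Section 4 gives a numerical example, and Section 5 concludes.

## 2. System Model and Recap of Bandit Results

### Primary and cognitive networks

Let $1\le U<C$. Channel $i$ is free with probability $\mu_i$, independently across slots and channels. In every slot each user selects one channel. It succeeds if that channel is free and nobody else selects it. Two users selecting the same channel is a *collision*.

Except in Theorem 2, a user observes only its own success bit. In a *distributed policy* all users run the same program with independent private randomness. They know $C$, $U$, the slot number and the channel numbering, but not the horizon.

Let $\Theta$ be the set of $\boldsymbol\mu\in(0,1)^C$ with distinct entries. For $\boldsymbol\mu\in\Theta$ we use the following notation.

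- $j^*$ is the channel with the $j$-th largest availability, and $\theta=\mu(U^*)$.
- $S^*$ is the set of $U$-best channels. The remaining channels are $U$-worst.
- $\sigma=\sigma(\boldsymbol\mu)$ is the least distance between two of the numbers $0,\mu_1,\dots,\mu_C,1$. Thus $\sigma\le 1/(C+1)\le1/3$.

### Problem formulation

The *loss* of a slot is $\sum_{i\in S^*}\mu_i$ minus the total availability of the channels selected by exactly one user. It lies in $[0,U]$. Let $\Lambda(n;\rho)$ be the loss accumulated in $n$ slots. The sum regret is
$$R(n;\boldsymbol\mu,\rho)=\mathbb E\,\Lambda(n;\rho).$$
We call a policy *uniformly good* if $R(n;\boldsymbol\mu,\rho)=o(n^\alpha)$ for all $\alpha>0$ and $\boldsymbol\mu\in\Theta$. Unlike [1], we do not require each user to settle on one channel.

### Centralized allocation

A *centralized policy* $\pi$ selects $U$ distinct channels in each slot and sees all their states. It may randomize, and it does not know the horizon. Let $T_i(s)$ count its selections of channel $i$ in the first $s$ slots. Pairing each selected $U$-worst channel with an omitted $U$-best channel gives
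$$\Lambda(s;\pi)\ge\sum_{k\notin S^*}(\theta-\mu_k)T_k(s),\qquad 
\Lambda(s;\pi)\ge\sigma\cdot\#\{t\le s:\ \pi\text{ does not select }S^*\text{ in slot }t\}.\tag{1}$$

Let $D$ be the Bernoulli Kullback–Leibler divergence, and put
$$c(\boldsymbol\mu)=\sum_{k\notin S^*}\frac{\theta-\mu_k}{D(\mu_k,\theta)} .$$

**Known result [3, 4].** Every uniformly good centralized policy satisfies $\liminf_n R(n;\boldsymbol\mu,\pi)/\log n\ge c(\boldsymbol\mu)$ on $\Theta$. Some centralized policy satisfies $R(n;\boldsymbol\mu,\pi)/\log n\to c(\boldsymbol\mu)$ on all of $\Theta$.

The proofs of Theorems 1 and 2 do not use this result.

## 3. Proposed Algorithm and Lower Bound

### 3.1 Overview of $\rho^{\mathrm{SIM}}$

Fix a uniformly good centralized policy $\pi$. Fix also a nondecreasing integer function $f$ with
$$1\le f(n)\le n,\qquad \frac{\log f(n)}{\log n}\to1.\tag{2}$$
The basic choice is $f(n)=n$.

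The users rotate over a common set of $U$ channels. One of them, the leader, privately simulates $\pi$ and collects the samples that $\pi$ asks for. It calls a meeting only when the set should change.

Time is divided into epochs $m=1,2,\dots$. Put
$$\ell_m=\lceil2^{m/4}\rceil,\qquad s_m=f(2^m).$$
Epoch $m$ begins with a *control part* of at most $3C^2$ blocks of $\ell_m$ slots. It ends with a *data part* of $2C\cdot2^m$ rounds of $C$ slots. The timetable is deterministic, and the epoch has at most $5C^22^m$ slots.

Each user keeps three items:

- a *seat* in $\{1,\dots,U\}$, initially absent and permanent once obtained;
- a *table*, which is a set of $U$ channels, initially $\{1,\dots,U\}$;
- a flag saying whether it is *satisfied*, initially false.

The *home channel* of the user with seat $r$ is the $r$-th smallest element of its table. The user with seat 1 is the *leader*. It also keeps a *recommendation* $(S,w)$, where $S$ is a set of $U$ channels and $w\in S$. Initially this is $(\{1,\dots,U\},1)$.

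### 3.2 Coordination

A *window* consists of $C$ blocks. To *sweep* a window is to select channel $i$ throughout its $i$-th block, for each $i$. To *listen* is to stay on the home channel. A listener is *alerted* if some block of the window brings it no success. Hence:

> If anyone sweeps a window, every listener in that window is alerted with certainty.

The control part runs as follows.

0. If the leader's table differs from $S$, the leader becomes unsatisfied.
1. **First window.** Unsatisfied users sweep and the others listen. Users who swept or were alerted are the *callers* of this epoch.
2. **Second window.** Callers sweep and the others listen. An alerted listener becomes unsatisfied. A listener that is not alerted is *quiet* in this epoch. Non-callers stay on their home channels for the rest of the control part.
3. **Seating** ($C$ blocks). A caller with seat $r$ stays on channel $r$. A caller without a seat selects uniformly from $\{1,\dots,U\}$ in each slot. At its first success it takes that channel's number as its seat.
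4. **Broadcast** (one block $(r,i)$ for each $2\le r\le C-1$ and $1\le i\le C$).
   - If the leader is a caller, it selects channel $r$ in block $(r,i)$ when $i\notin S$, and channel 1 otherwise. It then adopts $S$ as its table.
   - A caller with seat $r\ge2$ stays on channel $r$. It forms the set of those $i$ for which it succeeded in block $(r,i)$. If this set has exactly $U$ elements, it adopts the set as its table.
   - Callers without a seat stay on channel $C$.

A caller ends the control part satisfied if and only if it adopted a table in Step 4. In particular, every satisfied user has a seat.

### 3.3 Learning

In slot $\tau$ of the data part, the user with seat $r$ selects the element in position $1+((r+\tau)\bmod U)$ of its table. Users without a seat select channel 1. Users with distinct seats and a common table never collide, and each visits every table channel in every round.

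If the leader is quiet in this epoch, it may take one *sample* per round from any channel $k$. If $k$ is in the table, it records its success bit on its first visit to $k$ in that round. Otherwise it replaces one visit to $w$ by a visit to $k$ and records that bit.

A quiet leader performs the following steps in epoch $m$.

1. **Simulation.** It continues its private run of $\pi$ until $\pi$ has completed $s_m$ slots, answering each request of $\pi$ with a new sample. Write $T_i=T_i(s_m)$, and let $\bar X_i$ be the mean of these $T_i$ samples of channel $i$.
2. **Test.** Let $B=\{i:T_i>s_m/2\}$. The test *passes* if $|B|=U$ and, with $q=\min_{i\in B}\bar X_i$,
$$T_k>\frac{(1-q)\,m}{8}\quad\text{and}\quad \bar X_k<q\qquad\text{for every }k\notin B.\tag{3}$$
In that case $S_m=B$, and $w_m$ is a member of $B$ with $\bar X_{w_m}=q$.
3. **Audit.** If the test fails, the leader takes $\ell_m$ further samples of every channel, which are not given to $\pi$. Then $S_m$ consists of the $U$ channels with the largest audit means, and $w_m$ is the one ranked $U$-th.

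Ties are broken by channel number. These steps need at most $Us_m+C\ell_m\le2C\cdot2^m$ rounds. At the end of the epoch the recommendation becomes $(S_m,w_m)$. A leader that is not quiet takes no samples and keeps its recommendation.

### 3.4 Regret under $\rho^{\mathrm{SIM}}$

**Theorem 1 (Bounded cost of decentralization).** *Let $\pi$ be a uniformly good centralized policy, and let $f$ satisfy (2). For every $\boldsymbol\mu\in\Theta$, the policies $\rho^{\mathrm{SIM}}$ and $\pi$ can be run on one probability space, together with a random variable $W$ of finite mean $K(\boldsymbol\mu)$, so that almost surely:*

*(i) $\Lambda(n;\rho^{\mathrm{SIM}})\le\Lambda(f(n);\pi)+W$ for all $n$;*

*(ii) no collision occurs after slot $W$.*

*In particular,*
$$R(n;\boldsymbol\mu,\rho^{\mathrm{SIM}})\le R(f(n);\boldsymbol\mu,\pi)+K(\boldsymbol\mu)\qquad\text{for all }n.\tag{4}$$

*Suppose in addition that $f(n)=n$ and that, for some $A,a\ge0$, we have $R(s;\boldsymbol\nu,\pi)\le A\log(2s)/\sigma(\boldsymbol\nu)^a$ for all $s\ge1$ and $\boldsymbol\nu\in\Theta$. Then*
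$$K(\boldsymbol\mu)\le\kappa_a(1+A)\,\sigma(\boldsymbol\mu)^{-(2a+14)},\tag{5}$$
*where $\kappa_a$ depends only on $a$.*

The proof uses three lemmas. The first shows that the leader's samples are never corrupted. The second shows that the users recover from any coordination error. The third bounds the probability of a wrong recommendation.

**Lemma 1 (Safety).** *On every sample path:*

*(a) Seats are distinct.*

*(b) If all users are satisfied at the end of a control part, they hold the seats $1,\dots,U$ and have a common table.*

*(c) If the leader is quiet in an epoch, all users have the table $S$ throughout its data part. Every sample the leader records then equals the state of the sampled channel.*

*Proof.* (a) A user without a seat is unsatisfied and sweeps the first window, so every user is a caller. All seat holders therefore occupy their seats during Step 3. A success is possible only on a vacant seat, and only for one user at a time.

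(b) We use induction on the epoch. Suppose first that there is no caller. Then everyone was satisfied at the start, so this is not the first epoch. No seat or table changes, and the induction hypothesis applies.

Suppose next that there is a caller. It sweeps the second window, so every non-caller becomes unsatisfied. If all users end satisfied, then all are callers and all have adopted a table. They were therefore all seated before Step 4, and by (a) one of them is the leader. The user with seat $r\ge2$ cannot succeed in a block $(r,i)$ with $i\notin S$. The set it adopted is thus a subset of $S$ with $U$ elements, and so equals $S$.

(c) A quiet leader listened to both windows without being alerted, so nobody swept either. All users were therefore satisfied after Step 0, and there is no caller. By (b) they have a common table, by Step 0 this table is $S$, and no table changes in this epoch. The rotation has no collisions, and no other user visits a channel outside $S$. ∎

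Let $G_m$ be the event that both of the following hold in epoch $m$:

- every channel is free at least once in every block of the control part;
- all users have seats at the end of Step 3.

**Lemma 2 (Recovery).** *We have $\mathbb P(G_m^c)\le4C^3e^{-\sigma\ell_m/3}$. On $G_m$:*

*(a) If all users are satisfied after Step 0, then all are quiet, and they occupy distinct channels of their common table throughout the control part.*

*(b) In every case, all users end the control part satisfied, with table $S$.*

*Proof.* The first condition in $G_m$ fails with probability at most $3C^3e^{-\sigma\ell_m}$.

For the second, consider a user without a seat in some slot of Step 3. Some seat is vacant. Given the past, the probability that this user alone selects that seat and finds it free is at least
$$\frac\sigma U\Big(1-\frac1U\Big)^{U-1}\ge\frac{\sigma}{eC}.$$
Step 3 has $C\ell_m$ slots, so the second condition fails with probability at most $Ce^{-\sigma\ell_m/e}$. Adding the two bounds proves the first claim.

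Now assume $G_m$. If all users are satisfied after Step 0, then by Lemma 1(b) they listen on distinct channels of the table $S$. Each succeeds in every block, so nobody is alerted. This proves (a), and (b) in this case.

Otherwise someone sweeps the first window, so all users are callers. All are seated after Step 3. The user with seat $r\ge2$ succeeds in block $(r,i)$ exactly when $i\in S$. Hence every user adopts $S$. ∎

**The coupling.** Draw in advance, independently, the internal randomness of $\pi$ and two arrays $Y_{i,v}$ and $Z_{m,i,v}$ of Bernoulli$(\mu_i)$ variables. When the leader takes its $v$-th simulation sample of channel $i$, let the state of that channel be $Y_{i,v}$. When it takes its $v$-th audit sample of channel $i$ in epoch $m$, let the state be $Z_{m,i,v}$. Draw all other channel states afresh.

Each array entry is used at most once, and the decision to use it is made before it is revealed. The system therefore has the law described in Section 2. By Lemma 1(c), the leader's simulation is an initial segment of the run of $\pi$ on the array $Y$. That run has the law of $\pi$ under $\boldsymbol\mu$.

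The arrays define the outcome of the test and the pair $(S_m,w_m)$ for **every** $m$, whether or not the leader is quiet in epoch $m$. Define the events
$$F_m=\{\text{the test fails at }m\},\qquad E_m=\{(S_m,w_m)\ne(S^*,U^*)\}.$$

A mistake in epoch $m$ can cost of order $2^m$. Uniform goodness at $\boldsymbol\mu$ bounds the probability that $\pi$ favours a wrong set only by $2^{-m+o(m)}$, which is not enough. The next lemma gains a further exponential factor by using uniform goodness at neighbouring instances.

Put $d=\sigma^2/8$ and $\delta=\sigma^4/32$. Let $\boldsymbol\mu^{k}$ be $\boldsymbol\mu$ with its $k$-th entry replaced by
$$y_k=\begin{cases}\mu_k-d,&k\in S^*,\\ \theta+d,&k\notin S^*.\end{cases}$$
Since $d\le\sigma/24$, we have $\boldsymbol\mu^k\in\Theta$ and $\sigma(\boldsymbol\mu^k)\ge d$. Moreover, channel $k$ is $U$-best under $\boldsymbol\mu^k$. Define
$$p_m=\frac{2}{d\,s_m}\max_{\boldsymbol\nu\in\{\boldsymbol\mu,\boldsymbol\mu^1,\dots,\boldsymbol\mu^C\}}R(s_m;\boldsymbol\nu,\pi),\qquad h_m=\frac{2C}{d^2}\,e^{-d^2s_m}.$$

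**Lemma 3 (Reliability of the recommendation).**
$$\mathbb P(E_m)\le Ce^{-\delta m}p_m+h_m+2Ce^{-\sigma^2\ell_m/2},\qquad 
\mathbb P(F_m)\le Ce^{m/4}p_m+h_m .$$

*Proof.* Write $s=s_m$. By (1) and Markov's inequality,
$$\mathbb P_{\boldsymbol\mu}(B\ne S^*)\le p_m,\qquad \mathbb P_{\boldsymbol\mu^k}(T_k\le s/2)\le p_m\quad\text{for every }k.\tag{6}$$
Indeed, on each of these events $\pi$ misses the optimal set of the relevant instance in at least $s/2$ slots.

Let $H$ be the event that, for all $i$ and all $v\ge s/2$, the mean of $Y_{i,1},\dots,Y_{i,v}$ is within $d$ of $\mu_i$. Hoeffding's inequality gives
$$\mathbb P(H^c)\le2C\sum_{v\ge s/2}e^{-2vd^2}\le h_m .$$

On the history of the first $s$ slots of $\pi$, the likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\mu^k$ is $\exp(T_k\lambda_k(\bar X_k))$, read as 1 if $T_k=0$. Here
$$\lambda_k(z)=D(z,y_k)-D(z,\mu_k)=\int_{y_k}^{\mu_k}\frac{z-x}{x(1-x)}\,dx .\tag{7}$$

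*Bound on $E_m$.* The audit ranks the channels correctly if all its means are less than $\sigma/2$ from the truth. This fails with probability at most $2Ce^{-\sigma^2\ell_m/2}$.

Suppose that $H$ holds and the test passes. If $B=S^*$, then $w_m=U^*$ because $2d<\sigma$. If $B\ne S^*$, then $B$ contains a $U$-worst channel and omits some $k\in S^*$. The $U$-worst channel forces $q\le\theta-\sigma+d\le1-\sigma$. By (3), the event
$$V_k=\{\sigma m/8<T_k\le s/2,\ \ \bar X_k\le\theta-\sigma+d\}$$
occurs.

For $z\le\theta-\sigma+d$ and $x\in[y_k,\mu_k]$ we have $x-z\ge\sigma-2d\ge\sigma/2$. Since $x(1-x)\le1/4$, formula (7) gives $\lambda_k(z)\le-2d\sigma$. The likelihood ratio on $V_k$ is therefore at most $e^{-d\sigma^2m/4}=e^{-\delta m}$. By (6),
$$\mathbb P_{\boldsymbol\mu}(V_k)\le e^{-\delta m}\,\mathbb P_{\boldsymbol\mu^k}(T_k\le s/2)\le e^{-\delta m}p_m .$$
Summing over $k\in S^*$ proves the first bound.

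*Bound on $F_m$.* Suppose that $H$ holds, $B=S^*$, and the test fails. Then $q\ge\theta-d$. For some $k\notin S^*$, the event
$$V_k'=\{T_k\le s/2\}\cap\Big(\{T_k\le(1-\theta+d)m/8\}\cup\{T_k\ge1,\ \bar X_k\ge\theta-d\}\Big)$$
occurs. Here $y_k=\theta+d>\mu_k$, so $\lambda_k$ is decreasing.

In the first alternative we use
$$\lambda_k(z)\le\lambda_k(0)\le\log\frac1{1-y_k}\le\frac1{1-\theta-d}.$$
Since $1-\theta\ge3d$, the likelihood ratio is at most $e^{m/4}$.

In the second alternative we use the chi-square bound on $D$, the inequality $y_k(1-y_k)\ge\sigma/4$, and Pinsker's inequality:
$$D(\theta-d,y_k)\le\frac{4d^2}{y_k(1-y_k)}\le\frac{\sigma^3}4\le2(\sigma-d)^2\le D(\theta-d,\mu_k).$$
Thus $\lambda_k(z)\le0$ for $z\ge\theta-d$, and the likelihood ratio is at most 1.

By (6), $\mathbb P_{\boldsymbol\mu}(V_k')\le e^{m/4}p_m$. We sum over the at most $C-1$ values of $k$ and add $\mathbb P(B\ne S^*)$ and $\mathbb P(H^c)$. This proves the second bound. ∎

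**Proof of Theorem 1.** Call epoch $m$ *smooth* if $m\ge4$, the events $G_{m-3},\dots,G_m$ all hold, and none of $E_{m-3},E_{m-2},E_{m-1}$ holds.

*Step 1: the loss in a smooth epoch.* Let $m$ be smooth. We claim that the leader is quiet in epoch $m-3$ or in epoch $m-2$. If it is not quiet in epoch $m-3$, its recommendation does not change there. By Lemma 2(b), all users are then satisfied after Step 0 of epoch $m-2$. By Lemma 2(a), the leader is quiet in that epoch.

It follows that the recommendation is $(S^*,U^*)$ at the start of epoch $m-1$, and again at the start of epoch $m$. Lemma 2(b), applied to epoch $m-1$, shows that all users enter epoch $m$ satisfied, with table $S^*$. They remain satisfied after Step 0. By Lemma 2(a), the control part of epoch $m$ has no loss and no collision.

The data part has no collision either. Its only losses arise when the leader samples a $U$-worst channel $k$ in place of $U^*$. Each such sample costs exactly $\theta-\mu_k$.

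*Step 2: the pathwise comparison.* Define
$$W=\sum_{m\ge1}\Big(5C^32^m\,\mathbf 1\{m\text{ is not smooth}\}+C\ell_m\mathbf 1_{F_m}\Big).$$
This covers the entire loss of all non-smooth epochs, and the loss from audits in smooth epochs.

Let slot $n$ lie in epoch $M$. If $M\le3$, no epoch so far is smooth, and (i) is immediate. Otherwise $n$ exceeds the length of epoch $M-1$, so $n\ge2^M$ and $s_M\le f(n)$. By slot $n$, the leader has taken at most $T_k(s_M)$ simulation samples of channel $k$. Using (1),
$$\Lambda(n;\rho^{\mathrm{SIM}})\le\sum_{k\notin S^*}(\theta-\mu_k)T_k(s_M)+W\le\Lambda(f(n);\pi)+W .$$
This proves (i).

Collisions occur only in non-smooth epochs. Epoch $m$ ends before slot $10C^22^m\le5C^32^m$, which proves (ii).

*Step 3: the mean of $W$.* A union bound gives
$$\mathbb EW\le70C^3+75C^3\sum_m2^m\big(\mathbb P(G_m^c)+\mathbb P(E_m)\big)+C\sum_m\ell_m\mathbb P(F_m).$$
Since $\tfrac34\log2>\tfrac12$ and $\delta\le\tfrac14$, we have $\ell_me^{m/4}\le2\cdot2^me^{-\delta m}$. Also $\sigma^2/2\le\sigma/3$. Lemmas 2 and 3 now give, for an absolute constant $\kappa$,
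$$\mathbb EW\le\kappa C^4\Big[1+\sum_{m\ge1}2^m\Big(e^{-\delta m}p_m+d^{-2}e^{-d^2s_m}+C^2e^{-\sigma^2\ell_m/2}\Big)\Big].\tag{8}$$

By (2), $s_m=2^{m-o(m)}$. Uniform goodness at the $C+1$ fixed instances in the definition of $p_m$ then gives $2^mp_m\le e^{o(m)}$. All three series in (8) converge, so $K(\boldsymbol\mu)<\infty$. Taking expectations in (i) gives (4).

Under the additional assumption, $s_m=2^m$ and $2^mp_m\le2A(m+1)d^{-a-1}$. The three series are then, respectively,
$$O(A\,d^{-a-1}\delta^{-2}),\qquad O(d^{-4}),\qquad O(C^2\sigma^{-8}).$$
Substituting $d=\sigma^2/8$, $\delta=\sigma^4/32$ and $C\le1/\sigma$ gives (5). ∎

### 3.5 Unknown number of users

**Theorem 2.** *Suppose that each user also senses whether its selected channel is free, as in [1]. For each $U\in\{1,\dots,C-1\}$, let $\pi_U$ be a uniformly good centralized policy, and let $f$ satisfy (2). There is one distributed policy, which does not know $U$, that satisfies the conclusions of Theorem 1 against $\pi_U$ for every $U$.*

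*Proof.* The timetable of Section 3.1 does not depend on $U$. We make three changes.

First, seats are drawn from $\{1,\dots,C-1\}$.

Second, we insert a *census* after Step 3. It has one block $[r,i]$ for every ordered pair of distinct seat numbers. In that block the caller with seat $r$ selects channel $i$. Other seated callers stay on their seats, and unseated callers stay on channel $C$.

A seated caller *completes* the census if it senses a free slot in each of its own blocks. It marks seat $i$ as taken exactly when its transmission failed in the first free slot of the corresponding block. It thus obtains a count $\hat U$ of taken seats, including its own, and the rank of its seat among them.

Third, from Step 4 onward the rank and $\hat U$ replace the seat number and $U$. A caller that did not complete the census stays on channel $C$ in Step 4 and adopts nothing. A user adopts its rank, count and table together, and selects channel 1 in data parts until it first does so. A user of rank 1 acts as leader and simulates $\pi_{\hat U}$. Until it has computed a recommendation, it uses $(\{1,\dots,\hat U\},1)$.

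If all users are seated callers, every completed census is correct. Indeed, in block $[r,i]$ channel $i$ has a second occupant exactly when seat $i$ is taken.

The proof of Lemma 1(b) now shows that whenever all users are satisfied, they have the correct count, the correct ranks and a common table. A user can be quiet only if everyone was satisfied after Step 0. So the only user that ever takes samples is the holder of the smallest seat once all are seated, and it simulates $\pi_U$. Lemma 1(c) follows as before.

The control part still has at most $3C^2$ blocks. The seating probability per slot is still at least $\sigma/(eC)$. On $G_m$, every caller completes the census. Lemma 2 therefore holds, and the rest of the proof is unchanged. ∎

### 3.6 Lower bound on regret

**Theorem 3.** *Let $\rho$ be a distributed policy, with or without sensing.*

*(a) Some centralized policy has regret at most $R(n;\boldsymbol\mu,\rho)$ for all $n$ and $\boldsymbol\mu$.*

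*(b) Let $\pi$ attain the coefficient $c(\boldsymbol\mu)$ on $\Theta$, and let $1\le f(n)\le n$ with $\liminf_n\log f(n)/\log n<1$. Then $\rho$ cannot satisfy (4) with a finite $K(\boldsymbol\mu)$ for every $\boldsymbol\mu\in\Theta$.*

*Proof.* (a) The controller runs the users' programs internally. It selects $U$ distinct channels that include all of their choices, and gives each simulated user the feedback it would have received. Its loss is no larger in any slot.

(b) Such a $\rho$ would be uniformly good. By (a) and [3], its regret would be at least $(c(\boldsymbol\mu)-o(1))\log n$. For some $\varepsilon>0$, however, the right side of (4) is at most $(1-\varepsilon)c(\boldsymbol\mu)\log n$ for infinitely many $n$. ∎

Theorems 1 and 3(a) show that centralized and distributed policies attain the same uniformly good regret curves on $\Theta$, up to additive constants. Every refinement of the centralized upper bound, down to bounded terms, therefore holds for distributed users as well.

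**Corollary 1.** *For users who know $U$ and see only their own successes:*

*(a) Some distributed policy has $R(n;\boldsymbol\mu,\rho)/\log n\to c(\boldsymbol\mu)$ for every $\boldsymbol\mu\in\Theta$, with a finite expected number of collisions. No uniformly good policy has a smaller coefficient.*

*(b) For every uniformly good centralized $\pi$, some distributed $\rho$ satisfies, for every $\boldsymbol\mu\in\Theta$,*
$$\sup_n\big[R(n;\boldsymbol\mu,\rho)-R(n;\boldsymbol\mu,\pi)\big]<\infty,\qquad \liminf_n\big[R(n;\boldsymbol\mu,\rho)-R(n;\boldsymbol\mu,\pi)\big]=-\infty .$$

*Proof.* (a) Apply Theorem 1 to a centralized policy that attains $c(\boldsymbol\mu)$. The lower bound follows from Theorem 3(a) and [3].

(b) Take $f(n)=\lceil n/\log(n+2)\rceil$. The first claim follows from (4), because regret is nondecreasing in $n$.

Suppose that $R(n;\boldsymbol\mu,\pi)-R(f(n);\boldsymbol\mu,\pi)$ were bounded. Since $f(n)/n\to0$, iterating $f$ reduces $n$ to a bounded value in $o(\log n)$ steps. We would get $R(n;\boldsymbol\mu,\pi)=o(\log n)$, contrary to [3]. The difference is therefore unbounded, and (4) gives the second claim. ∎

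## 4. Numerical Example

We evaluate the coefficients for the network simulated in [1], with $U=4$, $C=9$ and $\boldsymbol\mu=[0.1,0.2,\dots,0.9]$. No simulations were run.

| Quantity | Coefficient of $\log n$ |
|---|---|
| Distributed lower-bound expression in [1], $\sum_{k\notin S^*}\sum_{j\le U}(\theta-\mu_k)/D(\mu_k,\mu(j^*))$ | 19.29 |
| Centralized optimum $c(\boldsymbol\mu)$ | 11.10 |
| Policy of Corollary 1(a), using success bits only | 11.10 |

The expression in [1] does not bound policies that signal through collisions, as was observed in [11]. The additive constant in (5) is large, and we make no claim of good performance at short horizons.

## 5. Conclusion

### Summary

- For distinct availabilities in $(0,1)$, users who know $U$ and see only their own successes can match any uniformly good centralized policy up to an additive constant.
- Their collisions stop after a time of finite mean, and they can attain the optimal coefficient of $\log n$.
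- With channel sensing, the same holds when $U$ is unknown.

### Outlook

- The constant $K(\boldsymbol\mu)$ is not uniform in $\boldsymbol\mu$. We have not determined its best dependence on the gaps.
- Tied availabilities, and availabilities equal to 0 or 1, are not covered.
- Our policy uses a common slot counter and channel numbering, which $\rho^{\mathrm{RAND}}$ does not need. We do not know whether a bounded cost is possible without them.
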